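\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\perm}{perm}
\newcommand{\defeq}{\triangleq}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}_{n \times n}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sn}{\mathcal{S}_n}
\newcommand{\Tn}{\mathcal{T}_n}
\newcommand{\avg}[1]{\bigl\langle #1 \bigr\rangle}

\begin{document}

\title{Pairing-Based Analysis of the Degree-Two \\
       Bethe Permanent of Non-negative Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The Bethe approximation of the permanent can be described by averaging
  permanents over graph covers. Ng and Vontobel found an exact formula for
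  the average over double covers, and deduced its asymptotic behavior for
  all-one matrices and for matrices with i.i.d.\ entries. We give short,
  self-contained proofs of these results by expanding the permanent of a
  double cover term by term. The exact formula then follows from one double
  count, and the asymptotics follow, independently of that formula, from a
  binomial expansion. Factor graph transforms, the cycle index, and
  two-sided coefficient estimates are not needed.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Write $[n] \defeq \{1, \ldots, n\}$, and write $\Sn$ for the set of
permutations of $[n]$. A non-negative $n \times n$ matrix $\A = (a_{i,j})$
has the permanent
\begin{align*}
  \perm(\A) \defeq \sum_{\sigma \in \Sn} w(\sigma),
  \qquad
  w(\sigma) \defeq \prod_{i \in [n]} a_{i,\sigma(i)}.
\end{align*}
A tractable substitute for this quantity is the Bethe permanent
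$\perm_{\B}(\A)$, which has the following description in terms of graph
covers~\cite{V13a,V13b}. Choose $M \times M$ permutation matrices
$\Pm^{(i,j)}$, $i,j \in [n]$, independently and uniformly at random, and let
$\A^{\uparrow \Pm}$ be the $Mn \times Mn$ matrix whose $(i,j)$-th block is
$a_{i,j} \Pm^{(i,j)}$. Then
\begin{align}
  \perm_{\B,M}(\A)
    &\defeq \sqrt[M]{\avg{\perm(\A^{\uparrow \Pm})}_{\Pm}},
      \label{eq:def:M} \\
  \perm_{\B}(\A)
    &= \limsup_{M \to \infty} \ \perm_{\B,M}(\A),
      \label{eq:def:B}
\end{align}
where angular brackets denote a uniform average.

Ng and Vontobel~\cite{NV22} studied the case $M = 2$. Their central
result~\cite[Proposition~2]{NV22} is the identity
\begin{align}
  \frac{\perm_{\B,2}(\A)}{\perm(\A)}
    = \sqrt{\sum_{\sigma_1,\sigma_2 \in \Sn}
        p(\sigma_1) \, p(\sigma_2) \, 2^{-c(\sigma_1,\sigma_2)}},
  \label{eq:key}
\end{align}
in which $p(\sigma) \defeq w(\sigma)/\perm(\A)$ and $c(\sigma_1,\sigma_2)$
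counts the cycles of $\sigma_1 \circ \sigma_2^{-1}$ other than fixed points.
From it they derived two theorems.\footnote{Two sequences are related by
  $\sim$ if their quotient tends to $1$ as $n \to \infty$.}
\begin{itemize}

\item The all-one matrix $\one$ satisfies
  \begin{align*}
    \frac{\perm(\one)}{\perm_{\B,2}(\one)}
      \sim \sqrt[4]{\frac{\pi n}{\e}}.
  \end{align*}

\item For a matrix with i.i.d.\ entries, the same relation holds between the
  root mean squares of the two quantities, whatever the distribution of the
  entries.

\end{itemize}

The proof of~\eqref{eq:key} in~\cite{NV22} represents the permanent by a
normal factor graph, applies the double-cover transform of~\cite{V16},
computes the transformed local functions, and classifies the valid
configurations. The two theorems are then obtained from~\eqref{eq:key}
through the cycle index of $\Sn$, its generating function, and upper and
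lower estimates of the coefficients. The simplest earlier proof
of~\eqref{eq:key} that we know is due to Huang, Kashyap, and
Vontobel~\cite[Proposition~33]{HKV24} (see also~\cite[Section~3.4]{H24}).
They expand $\perm(\A)^M$ and $\perm_{\B,M}(\A)^M$ as sums over doubly
stochastic matrices, and evaluate and compare the two families of
coefficients at $M = 2$. For asymptotic questions, the recent extensions to
block-structured~\cite{WV26} and complex-valued~\cite{ZV26} matrices continue
to go through the cycle index.

Here all three results are derived from a single formula,
Lemma~\ref{lem:pairing}, which is immediate from~\eqref{eq:def:M}. This
simplifies matters in two ways.
\begin{itemize}

\item The identity~\eqref{eq:key} becomes one double count. It needs neither
  a factor graph nor the coefficient formulas for degree-$M$ covers.

\item The two theorems no longer depend on~\eqref{eq:key}. That identity
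  involves cycles of all lengths, which is what brings in the cycle index.
  Lemma~\ref{lem:pairing} involves only double edges, and for these a
  binomial expansion suffices.

\end{itemize}
The only outside facts that we use are Stirling's formula and dominated
convergence for series.

Section~\ref{sec:pairing} establishes the basic formula.
Sections~\ref{sec:general}, \ref{sec:one}, and~\ref{sec:iid} apply it to
general, all-one, and i.i.d.\ matrices, respectively, and
Section~\ref{sec:conclusion} offers some comments. Two short calculations are
placed in the appendices.

The tools themselves are classical. Our pairings are those of the pairing (or
configuration) model, for which the Poisson limit behind
Lemma~\ref{lem:limit} is well known~\cite{BBK72,B80}. First-moment
calculations for perfect matchings in random covers appear, e.g.,
in~\cite{GJR10}. Splitting a bipartite multigraph of degree two into two
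matchings, with two choices per cycle, is the looping argument for switching
networks~\cite{OT71}. It is also used in~\cite{NV22,HKV24}, and similar
counts occur in Csikv\'ari's work on $2$-lifts~\cite{C17} and in Frenkel's
comparison of the $\frac{1}{2}$-permanent with the hafnian~\cite{F10}. What
we add is the observation that these tools apply directly to the
definition~\eqref{eq:def:M} and give the results of~\cite{NV22} stated above.

\section{Pairing Representation}
\label{sec:pairing}

Let $M = 2$. We index the rows and the columns of $\A^{\uparrow \Pm}$ by
$[n] \times \{1,2\}$, so that the entry in row $(i,s)$ and column $(j,t)$ is
$a_{i,j} \Pm^{(i,j)}_{s,t}$.
\begin{itemize}

\item A \emph{pairing} is a bijection $\tau$ from the rows to the columns.
  The set of all $(2n)!$ pairings is denoted by $\Tn$.

\item The bipartite multigraph $G(\tau)$ has left vertices $i \in [n]$ and
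  right vertices $j \in [n]$. It has one edge for each row $(i,s)$, and this
  edge joins $i$ to $j$ if $\tau(i,s) = (j,t)$. Every left vertex owns two
  rows and every right vertex owns two columns, so all degrees equal two.

\item The number of double edges of $G(\tau)$ is denoted by $d(\tau)$.

\item The product of the $a_{i,j}$ over all $2n$ edges of $G(\tau)$ is
  denoted by $W(\tau)$. A double edge contributes $a_{i,j}^2$.

\end{itemize}

\begin{lemma}
  \label{lem:pairing}
  Every non-negative $n \times n$ matrix $\A$ satisfies
  \begin{align}
    \perm_{\B,2}(\A)^2
      = \frac{1}{4^n} \sum_{\tau \in \Tn} 2^{d(\tau)} \, W(\tau).
    \label{eq:pairing}
  \end{align}
\end{lemma}

\begin{proof}
  The term of $\perm(\A^{\uparrow \Pm})$ indexed by $\tau$ equals $W(\tau)$
  if the matrices $\Pm^{(i,j)}$ have ones in all $2n$ positions selected by
  $\tau$, and equals zero otherwise. These positions lie in $2n - d(\tau)$
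  blocks. Each such block contains either one selected position, or two in
  different rows and columns. In both cases exactly one of the two
  $2 \times 2$ permutation matrices has ones there. The blocks are
  independent, so the term has mean $2^{-(2n - d(\tau))} W(\tau)$. Now sum
  over~$\tau$.
\end{proof}

\section{Pairing-Based Analysis: General Case}
\label{sec:general}

We state~\eqref{eq:key} without denominators, so that matrices with permanent
zero are included.

\begin{proposition}[{\cite[Proposition~2]{NV22}}]
  \label{prop:key}
  Every non-negative $n \times n$ matrix $\A$ satisfies
  \begin{align}
    \perm_{\B,2}(\A)^2
      = \sum_{\sigma_1,\sigma_2 \in \Sn}
          w(\sigma_1) \, w(\sigma_2) \, 2^{-c(\sigma_1,\sigma_2)}.
    \label{eq:key:poly}
  \end{align}
\end{proposition}

\begin{proof}
  A \emph{colored pairing} is a pairing $\tau$ together with an assignment of
  the colors $1$ and $2$ to the edges of $G(\tau)$ such that every vertex
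  meets both colors. We group the colored pairings in two ways.
  \begin{itemize}

  \item \emph{By the pairing.} The components of $G(\tau)$ are $d(\tau)$
    double edges and some number $c(\tau)$ of longer even cycles. Each
    component can be colored in two ways, so $\tau$ has
    $2^{d(\tau) + c(\tau)}$ colorings.

  \item \emph{By the color classes.} The edges of color $b$ form a perfect
    matching $i \mapsto \sigma_b(i)$. Every pair
    $(\sigma_1,\sigma_2) \in \Sn \times \Sn$ arises from exactly $4^n$
    colored pairings. Indeed, at each of the $2n$ vertices we choose freely
    which of its two rows or columns carries which color. Then $\tau$ has to
    send the row of color $b$ at $i$ to the column of color $b$
    at~$\sigma_b(i)$.

  \end{itemize}
  In a colored pairing we have $W(\tau) = w(\sigma_1) w(\sigma_2)$. Moreover,
  leaving a right vertex $j$ along color $2$ and continuing along color $1$
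  leads to $\sigma_1(\sigma_2^{-1}(j))$. Hence the components of $G(\tau)$
  correspond to the cycles of $\sigma_1 \circ \sigma_2^{-1}$, with double
  edges corresponding to fixed points, and so
  $c(\tau) = c(\sigma_1,\sigma_2)$. Summing $2^{-c(\tau)} W(\tau)$ over all
  colored pairings therefore gives
  \begin{align*}
    \sum_{\tau} 2^{d(\tau)} \, W(\tau)
      = 4^n \sum_{\sigma_1,\sigma_2}
          w(\sigma_1) \, w(\sigma_2) \, 2^{-c(\sigma_1,\sigma_2)}.
  \end{align*}
  By Lemma~\ref{lem:pairing}, this is~\eqref{eq:key:poly}.
\end{proof}

\section{Pairing-Based Analysis: All-One Matrix}
\label{sec:one}

This section and the next one rest on Lemma~\ref{lem:pairing} and on the
following two limits. For $\sigma_1,\sigma_2 \in \Sn$, let
$f(\sigma_1,\sigma_2)$ be the number of $i \in [n]$ with
$\sigma_1(i) = \sigma_2(i)$.

\begin{lemma}
  \label{lem:limit}
  For every fixed real $z$, as $n \to \infty$,
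  \begin{align}
    \avg{z^{d(\tau)}}_{\tau \in \Tn}
      &\to \e^{(z-1)/2}, \label{eq:limit:d} \\
    \avg{z^{f(\sigma_1,\sigma_2)}}_{\sigma_1,\sigma_2 \in \Sn}
      &\to \e^{z-1}. \label{eq:limit:f}
  \end{align}
\end{lemma}

\begin{proof}
  The calculation is given in Appendix~\ref{app:limit}.
\end{proof}

\begin{theorem}[{\cite{NV22}}]
  \label{thm:one}
  For $\A = \one$ we have
  \begin{align}
    \frac{\perm(\A)}{\perm_{\B}(\A)}
      &\sim \sqrt{\frac{2 \pi n}{\e}}, \label{eq:one:1} \\
    \frac{\perm(\A)}{\perm_{\B,2}(\A)}
      &\sim \sqrt[4]{\frac{\pi n}{\e}}, \label{eq:one:2} \\
    \frac{\perm_{\B,2}(\A)}{\perm_{\B}(\A)}
      &\sim \sqrt{2} \cdot \sqrt[4]{\frac{\pi n}{\e}}. \label{eq:one:3}
  \end{align}
\end{theorem}

Relation~\eqref{eq:one:1} does not concern double covers. It is an earlier
result of Vontobel~\cite{V13a}, which~\cite{NV22} quotes without proof. To
keep the present paper self-contained, we prove it in
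Appendix~\ref{app:bethe}.

\begin{proof}
  Stirling's formula gives
  \begin{align}
    \frac{(2n)!}{4^n} \sim \frac{(n!)^2}{\sqrt{\pi n}}.
    \label{eq:stirling}
  \end{align}
  Since $W(\tau) = 1$ for all $\tau$, Lemma~\ref{lem:pairing}
  and~\eqref{eq:limit:d} yield
  \begin{align*}
    \perm_{\B,2}(\A)^2
      = \frac{(2n)!}{4^n} \, \avg{2^{d(\tau)}}_{\tau}
      \sim \frac{(n!)^2}{\sqrt{\pi n}} \, \e^{1/2}.
  \end{align*}
  As $\perm(\A) = n!$, this is~\eqref{eq:one:2}. Dividing~\eqref{eq:one:1}
  by~\eqref{eq:one:2} gives~\eqref{eq:one:3}.
\end{proof}

\section{Pairing-Based Analysis: I.I.D.\ Matrix}
\label{sec:iid}

For random entries, only the value of $z$ in Lemma~\ref{lem:limit} changes.

\begin{assumption}
  \label{ass:iid}
  The entries of the $n \times n$ matrix $\A$ are independent copies of a
  fixed non-negative random variable with mean $\mu_1 > 0$ and finite second
  moment $\mu_2$.\footnote{If $\mu_1 = 0$, then $\A$ vanishes almost surely
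    and the ratio in~\eqref{eq:iid} is undefined.}
\end{assumption}

\begin{theorem}[{\cite{NV22}}]
  \label{thm:iid}
  Under Assumption~\ref{ass:iid},
  \begin{align}
    \frac{\sqrt{\E\bigl[\perm(\A)^2\bigr]}}
         {\sqrt{\E\bigl[\perm_{\B,2}(\A)^2\bigr]}}
      \sim \sqrt[4]{\frac{\pi n}{\e}}.
    \label{eq:iid}
  \end{align}
\end{theorem}

\begin{proof}
  Put $r \defeq \mu_2/\mu_1^2$. A product in which $k$ entries of $\A$ occur
  twice and $2n - 2k$ further entries occur once has mean $\mu_1^{2n} r^k$.
  This applies to $w(\sigma_1) w(\sigma_2)$ with $k = f(\sigma_1,\sigma_2)$,
  and to $W(\tau)$ with $k = d(\tau)$. Lemmas~\ref{lem:pairing}
  and~\ref{lem:limit} and~\eqref{eq:stirling} now give
  \begin{align*}
    \E\bigl[\perm(\A)^2\bigr]
      &= (n!)^2 \, \mu_1^{2n} \,
         \avg{r^{f(\sigma_1,\sigma_2)}}_{\sigma_1,\sigma_2} \\
      &\sim (n!)^2 \, \mu_1^{2n} \, \e^{r-1}, \\
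    \E\bigl[\perm_{\B,2}(\A)^2\bigr]
      &= \frac{(2n)!}{4^n} \, \mu_1^{2n} \, \avg{(2r)^{d(\tau)}}_{\tau} \\
      &\sim \frac{(n!)^2}{\sqrt{\pi n}} \, \mu_1^{2n} \, \e^{r-1/2}.
  \end{align*}
  The quotient of the two is asymptotic to $\sqrt{\pi n/\e}$, and taking
  square roots proves~\eqref{eq:iid}.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The proofs suggest three comments.
\begin{itemize}

\item They show why the distribution disappears from~\eqref{eq:iid}. In the
  limit, double edges of a pairing are half as frequent as agreements between
  two permutations, but each carries the weight $2r$ instead of $r$. Both
  second moments therefore contain the same factor $\e^r$.

\item Non-negativity was not used in Lemma~\ref{lem:pairing} or
  Proposition~\ref{prop:key}. With $\perm_{\B,2}(\A)^2$ read as the average
  in~\eqref{eq:def:M}, both are identities between polynomials in
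  the~$a_{i,j}$.

\item By~\eqref{eq:tables} with $M = 2$, the quantity $\perm_{\B,2}(\one)^2$
  counts the non-negative integer $n \times n$ matrices whose rows and
  columns all sum to two. Thus~\eqref{eq:one:2} is equivalent to the
  classical asymptotic count of these matrices~\cite{ES71,BBK72}.

\end{itemize}

\appendices

\section{Proof of Lemma~\ref{lem:limit}}
\label{app:limit}

Let $\tau$ be uniform on $\Tn$, and let $D(\tau)$ be the set of left vertices
that lie on double edges. By the binomial theorem,
\begin{align}
  z^{d(\tau)} = \sum_{S \subseteq D(\tau)} (z-1)^{|S|}.
  \label{eq:binomial}
\end{align}
Fix a set $S \subseteq [n]$ of size $k$, and reveal $\tau$ at one vertex of
$S$ after another. If the first $n - m$ of them lie on double edges, then the
unused columns are exactly those of $m$ right vertices. Wherever the first
row of the next vertex is sent, exactly one of the $2m - 1$ columns left for
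its second row completes a double edge. So $S \subseteq D(\tau)$ has
probability $\prod_{m=n-k+1}^{n} \frac{1}{2m-1}$. There are
$\frac{1}{k!} \prod_{m=n-k+1}^{n} m$ sets of size $k$, whence
\begin{align*}
  \avg{z^{d(\tau)}}_{\tau}
    = \sum_{k=0}^{n} \frac{(z-1)^k}{k!}
        \prod_{m=n-k+1}^{n} \frac{m}{2m-1}.
\end{align*}
The product lies in $[0,1]$, and for fixed $k$ it tends to $2^{-k}$. Since
$\sum_k |z-1|^k/k!$ is finite, dominated convergence
gives~\eqref{eq:limit:d}.

Two independent uniform permutations agree on a given set of size $k$ with
probability $(n-k)!/n!$. Expanding as in~\eqref{eq:binomial}, we get
\begin{align*}
  \avg{z^{f(\sigma_1,\sigma_2)}}_{\sigma_1,\sigma_2}
    = \sum_{k=0}^{n} \frac{(z-1)^k}{k!},
\end{align*}
which gives~\eqref{eq:limit:f}. \qed

\section{Proof of Relation~\eqref{eq:one:1}}
\label{app:bethe}

Fix $n \geq 2$. We first rederive the known expansion of $\perm_{\B,M}$
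(cf.~\cite{V13b,HKV24}). A permutation of $[n] \times [M]$ selects some
number $k_{i,j}$ of positions in block $(i,j)$, and all row and column sums
of $\mathbf{K} = (k_{i,j})$ equal $M$. The matrices $\Pm^{(i,j)}$ have ones
in all selected positions with probability
$\prod_{i,j} \frac{(M - k_{i,j})!}{M!}$.

To build a permutation with a given $\mathbf{K}$, distribute the rows among
the blocks, do the same with the columns, and match rows to columns inside
each block. This can be done in
\begin{align*}
  \frac{(M!)^n}{\prod_{i,j} k_{i,j}!}
  \cdot \frac{(M!)^n}{\prod_{i,j} k_{i,j}!}
  \cdot \prod_{i,j} k_{i,j}!
\end{align*}
ways. With $g(k) \defeq (M-k)!/k!$, it follows that
\begin{align}
  \perm_{\B,M}(\one)^M
    = (M!)^{2n - n^2} \sum_{\mathbf{K}} \prod_{i,j} g(k_{i,j}),
  \label{eq:tables}
\end{align}
where $\mathbf{K}$ runs over the non-negative integer matrices with all row
and column sums equal to $M$. There are at most $(M+1)^{n^2}$ terms, so only
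the largest one matters in~\eqref{eq:def:B}.

Consider a single row with sum $M$, and suppose that it has two entries $k$
and $\ell \geq k + 2$. Then
\begin{align*}
  \frac{g(k+1) \, g(\ell-1)}{g(k) \, g(\ell)}
    = \frac{\ell \, (M - \ell + 1)}{(k+1)(M-k)}
    \geq 1,
\end{align*}
because in the middle fraction the numerator minus the denominator equals
$(\ell - k - 1)(M - k - \ell) \geq 0$. Replacing $(k,\ell)$ by
$(k+1,\ell-1)$ lowers the sum of the squares of the entries, so finitely many
such steps lead to a row whose entries differ by at most one. This row is
unique up to order, and it therefore maximizes the product of the values
of~$g$. Its $n$ cyclic shifts form an admissible $\mathbf{K}$. Hence the
largest term of~\eqref{eq:tables} is attained with $|k_{i,j} - M/n| < 1$ for
all $i,j$.

As $M \to \infty$, Stirling's formula gives $(M!)^{1/M} \sim M/\e$ and, for
these $k_{i,j}$,
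\begin{align*}
  g(k_{i,j})^{1/M}
    \sim (M/\e)^{1 - 2/n} \, (1 - 1/n)^{1 - 1/n} \, n^{1/n}.
\end{align*}
The powers of $M/\e$ cancel in the $M$-th root of~\eqref{eq:tables}, leaving
\begin{align*}
  \perm_{\B}(\one) = n^n \, (1 - 1/n)^{n(n-1)}.
\end{align*}
Finally, $n(n-1) \ln(1 - 1/n) = -n + \frac{1}{2} + O(1/n)$, and so
$\perm_{\B}(\one) \sim \sqrt{\e} \, (n/\e)^n$. Comparing this with
$n! \sim \sqrt{2 \pi n} \, (n/\e)^n$ proves~\eqref{eq:one:1}. \qed

\end{document}
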